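# A Sharp Delay Threshold for Geometric Age-of-Information Tails in Backlog-Aware D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backlog-aware access lets a field of status-update links share a channel with one delay-sensitive link of load $\rho$. We determine how small the probability $V(c)$ that the Age of Information (AoI) exceeds $c$ can be made under an average delay constraint, as $c\to\infty$. The update links form a static Poisson field in a fixed disc, use a common power, and experience Rayleigh fading and noise. Their only feedback is the backlog and, possibly, their own acknowledgments (ACKs).

Memoryless rules give only $\log(1/V)=O(\log c\log\log c)$. Without ACKs, the optimum is asymptotic to $\sqrt{2(1-\rho)Bc\log c}$ under every feasible delay constraint. With ACKs and $0<\rho<1$ there is a sharp threshold. If the delay may exceed its minimum by $e^{-\gamma c/\log c}$, the optimum is asymptotic to $(1-\rho)Kc/\log c$ for $\gamma>(1-\rho)K$, and is $\Theta(c)$ for $\gamma<(1-\rho)K$. The constants $B$ and $K$ are explicit, and are attained by protocols that know $c$ and the node positions.

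A geometric tail is achievable exactly when ACKs are available, the delay-sensitive link carries traffic, and its constraint has positive slack. A protocol with no knowledge of positions then achieves it, by using the queue as a noisy collision detector.

## I. Introduction

Industrial Internet of Things (IIoT) networks often carry alarms and status updates on the same channel. Alarms are queued and need a short delay. Status updates need to be fresh, which is measured by the Age of Information (AoI). When sensors and actuators communicate over Device-to-Device (D2D) links, no scheduler sees all the ages, so the access protocol has to meet both requirements with little feedback.

Farag, Stefanović and Gidlund [1] proposed a backlog-aware protocol for this setting. A Poisson field of update links transmits with probability $p_1$, $p_2$ or $0$, according to whether the queue of one delay-sensitive link is empty, moderately filled or congested. They tuned these parameters numerically. They also observed that an average says nothing about the rare stale periods that endanger a control loop, and gave the geometric expression $(1-s_A)^c$ for the probability that the AoI exceeds $c$, where $s_A$ is the mean success rate.

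That expression treats successive slots as independent. Installed sensors do not move, however, and a link in a crowded place stays crowded. We therefore ask what the best AoI violation probability is in a static field, and how much delay must be given up for it. For a fixed disc, a common update power, and no feedback beyond the backlog and a link's own ACKs, our contributions are as follows.

- We show that memoryless backlog-aware rules, including that of [1], have a violation probability of at least $c^{-O(\log\log c)}$.
- We find the optimal decay without ACKs, with its exact constant. Relaxing the delay constraint does not improve it.
- We prove an inequality between violation probability and excess delay that holds for every protocol with ACKs. We show that it locates a sharp threshold in the delay budget, at which the optimal exponent jumps from order $c/\log c$ to order $c$.
- We give a distributed protocol with a geometric tail for any positive alarm load and any positive delay slack. Without alarm traffic no such protocol exists, so coexistence strictly improves the order of the optimal exponent.

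## II. Related Work

Queue-dependent access for a Poisson field around a priority link was studied for throughput in [2], and [1] adapted it to AoI. Mean AoI under heterogeneous traffic is analyzed in [3], and age–delay tradeoffs within a queueing system in [4]. For a fixed set of users, [5] finds the optimal exponential AoI tail under centralized scheduling, and [6] studies mean AoI in random access without feedback.

Static positions are known to produce heavy local delays under ALOHA [7], [8], as does a random number of users [9]. Our Theorem 1 is an instance of this mechanism. The works [10], [11] describe how peak AoI varies across a Poisson network under given protocols. Our other theorems optimize the tail over all protocols, jointly with a delay constraint.

We use several ideas from contention resolution, for which [16] gives a recent account:

- Sweeping the access probability over scales is due to [12].
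- Lower bounds by averaging over scales appear in [13], [14].
- Randomly constructed schedules, from which acknowledged stations withdraw, are due to [15].
- Multiplicative adjustment of the access probability goes back to [17], and random walks that tolerate wrong answers to [18].
- Learning from a primary link's feedback appears in [19].

To our knowledge, the exact constants below, the inequality involving excess delay, and the resulting threshold are new.

## III. System Model

### A. Network Topology and Communication Model

We use the disc model of [1]. The delay-sensitive link $\mathrm{T_D}$ has its receiver at the center of a disc $\mathcal C$ of radius $R$, and its transmitter at $x_D$, with $|x_D|=d_D>0$. The transmitters $x_i$ of the update links form a Poisson process of density $\lambda_A>0$ in $\mathcal C$. Receiver $y_i$ lies at distance $d_A>0$ from $x_i$, in an independent uniform direction. We assume $d_D+d_A<R$.

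The configuration $\Phi$ is drawn once and then stays fixed. Its size $N$ is Poisson with mean $\nu=\lambda_A\pi R^2$. From now on, "link" alone means an update link.

Time is slotted, and $Q_t$ is the backlog of $\mathrm{T_D}$ at the start of slot $t$. The slot is *idle* if $Q_t=0$ and *busy* otherwise. The $\mathrm{T_D}$ node transmits with power $P_1$ in every busy slot. A transmitting link sends a freshly generated update with power $P_2$.

The path-loss exponent is $\alpha>0$, the noise power is $\sigma^2>0$, and decoding requires a signal-to-interference-plus-noise ratio above $\beta>0$. Fading is Rayleigh, independently for each slot and each transmitter–receiver pair. Put

$$s=e^{-\beta\sigma^2d_A^\alpha/P_2},\qquad \mu=e^{-\beta\sigma^2d_D^\alpha/P_1}.$$

If the set $T$ of links transmits in an idle slot, link $i\in T$ succeeds with probability

$$s\prod_{j\in T\setminus\{i\}}\Big(1+\beta\frac{d_A^\alpha}{|x_j-y_i|^\alpha}\Big)^{-1}.\tag{1}$$

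In a busy slot this is multiplied by $\big(1+\beta\frac{P_1}{P_2}\frac{d_A^\alpha}{|x_D-y_i|^\alpha}\big)^{-1}$, and $\mathrm{T_D}$ succeeds with probability

$$\mu(T)=\mu\prod_{j\in T}\Big(1+\beta\frac{P_2}{P_1}\frac{d_D^\alpha}{|x_j|^\alpha}\Big)^{-1}.\tag{2}$$

Outcomes at different receivers are conditionally independent. We realize them with independent uniform variables $U_{i,t}$ for link $i$ and $U_t$ for $\mathrm{T_D}$: a transmission succeeds when its variable is at most its success probability.

As in the queueing chain of [1], the arrivals $A_t$ are independent Bernoulli variables with mean $\lambda_D\in[0,\mu)$. Let $\rho=\lambda_D/\mu$. With $T_t$ the set transmitting in slot $t$,

$$Q_{t+1}=Q_t-\mathbf 1\{Q_t\ge1,\ U_t\le\mu(T_t)\}+A_t,\qquad Q_1=0.$$

### B. Protocols and Performance Metrics

In a protocol *without ACKs*, the decision of link $i$ in slot $t$ is any measurable function of $\Phi$, of $Q_1,\dots,Q_t$, and of private and shared randomness. In a protocol *with ACKs*, it may also depend on the past outcomes of link $i$. Links do not sense the channel or overhear one another. A protocol is *location-blind* if it uses neither $\Phi$ nor shared randomness.

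The age $\Delta_i(t)$ starts at 1, equals 1 after a successful slot, and otherwise grows by one. Write $\langle f_t\rangle=\limsup_n\frac1n\sum_{t\le n}f_t$. The violation probability of a typical link and the average delay are

$$V(c)=\frac1\nu\big\langle\mathbb E\,\#\{i:\Delta_i(t)>c\}\big\rangle,\qquad D_{\rm avg}=\frac{\langle\mathbb EQ_t\rangle}{\lambda_D}.$$

Since $Q_t$ includes the packet in service, $D_{\rm avg}$ includes the transmission time.

Let $Q^0_t$ be the backlog driven by the same $A_t,U_t$ when all links are silent. Its law increases stochastically to a stationary law with a geometric tail, mass $1-\rho$ at zero, and mean $\lambda_DD_{\min}$, where

$$D_{\min}=\frac{1-\lambda_D}{\mu-\lambda_D}.$$

Let $V^*(c,\delta)$ be the infimum of $V(c)$ over protocols with ACKs that satisfy $D_{\rm avg}\le D_{\min}+\delta$. Let $V_0^*(c,\delta)$ be the same infimum without ACKs. These protocols may depend on $c$. When $\lambda_D=0$ the constraint is void, and we read $\lambda_D(D_{\rm avg}-D_{\min})$ as zero.

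Logarithms are natural unless a base is shown. All limits are taken as $c\to\infty$ with the network parameters fixed. The positive constants $C,\theta,\kappa$ may change from line to line.

### C. Analysis of the Average Delay

Call slot $t$ *harmed* if $Q_t\ge1$ and $\mu(T_t)<U_t\le\mu$, so that interference prevents a departure. Let $H=\langle\Pr(t\text{ is harmed})\rangle$.

**Lemma 1.**

*(a) Every protocol satisfies $Q_t\ge Q_t^0$ and $H\le\lambda_D(D_{\rm avg}-D_{\min})$.*

*(b) If the links are silent whenever $Q_t\ge2$, then $\lambda_D(D_{\rm avg}-D_{\min})\le H/(\mu-\lambda_D)$.*

*(c) For every $\eta>0$ there are $w_0,C,\theta$ such that the following holds for $w_0\le w\le\infty$. Suppose links use a busy slot only if $Q_t=1$ and $w$ divides $t$ (never, if $w=\infty$). Then, given $\Phi$, any $c$ consecutive slots contain at least $(1-\rho-\eta)c$ idle slots not divisible by $w$, except with probability $Ce^{-\theta c}$.*

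*Proof:* See Appendix A.

## IV. Analysis of the Optimal AoI Violation Probability

Define

$$b_k=-\log\big(1-s(1+\beta)^{1-k}\big),\qquad B=\max_{k\ge1}kb_k,\qquad K=\sum_{k\ge1}b_k.\tag{3}$$

By (1), $e^{-b_k}$ is the failure probability of each of $k$ coincident links that transmit together in an idle slot. Since $b_k$ decays geometrically, $B$ and $K$ are finite.

### Case 1: Memoryless Access

**Theorem 1.** *Suppose that in every slot each link transmits independently with probability $p(Q_t)$, for a fixed function $p$. Then $\log(1/V(c))=O(\log c\log\log c)$. If $p_1=p(0)\in(0,1)$, then*

$$\log\frac1{V(c)}\le(1+o(1))\frac{\log c\,\log\log c}{\log(1/(1-p_1))},$$

*with asymptotic equality when $p(q)=0$ for all $q\ge1$.*

*Proof:* See Appendix B.

Thus, in the protocol of [1], no choice of $p_2$ or of the congestion threshold improves the leading term over strict priority.

### Case 2: Arbitrary Access without ACKs

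**Theorem 2.** *For every $\delta\in[0,\infty]$,*

$$\log\frac1{V_0^*(c,\delta)}\sim\sqrt{2(1-\rho)B\,c\log c}.$$

*Location-blind ALOHA in the idle slots, with an access probability tuned to $c$, achieves the same expression with $s/e$ in place of $B$.*

*Proof:* See Appendix C.

### Case 3: Arbitrary Access with ACKs

Put $\gamma^*=(1-\rho)K$. The violation probability and the excess delay cannot both be much smaller than $e^{-\gamma^*c/\log c}$.

**Theorem 3.** *Uniformly over all protocols with ACKs,*

$$\nu V(c)+c\,\lambda_D(D_{\rm avg}-D_{\min})\ \ge\ \exp\Big(-(\gamma^*+o(1))\frac c{\log c}\Big).\tag{4}$$

*Proof:* See Appendix D.

A link that keeps failing does not know how many of its neighbors are also failing. Knowing their positions does not settle this, so it must divide its effort among about $\log c$ scales. The only way to learn more is to disturb the queue. Our main result shows that (4) gives exactly the delay budget at which this becomes worthwhile.

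**Theorem 4.** *Let $\lambda_D>0$ and $\delta_c=e^{-\gamma c/\log c}$.*

*(a) If $\gamma^*<\gamma\le\infty$, then $\log(1/V^*(c,\delta_c))\sim\gamma^*c/\log c$.*

*(b) If $0\le\gamma<\gamma^*$, then $\log(1/V^*(c,\delta_c))=\Theta(c)$.*

*If $\lambda_D=0$, the optimum is asymptotic to $Kc/\log c$.*

The last theorem concerns one protocol that serves all values of $c$.

**Theorem 5.** *Fix $\delta\ge0$. A protocol that meets the delay constraint and satisfies $V(c)\le Ce^{-\theta c}$ for some $C,\theta>0$ and all $c$ exists if and only if ACKs are available, $\lambda_D>0$ and $\delta>0$. It can then be chosen location-blind, using only $\min(Q_t,2)$ from the backlog.*

*Proof of Theorems 4 and 5:* See Appendix G, which uses the protocols of the next section.

## V. The Proposed Backlog-Aware Channel Access

Fix a period $w$. Slots divisible by $w$ are *reserved*. Idle slots that are not reserved are *base slots*. Transmissions in base slots do not affect the queue.

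**Proposition 1.** *For every $\gamma<\gamma^*$ there is $w_0$ such that, for $w_0\le w\le\infty$ and all large $a$, some protocol with ACKs that uses only base slots achieves*

$$V(a)\le e^{-\gamma a/\log a}.$$

*The bound remains valid if the links also transmit in reserved slots with $Q_t\le1$.*

*Proof:* See Appendix E.

Now let $\lambda_D>0$ and $w<\infty$. A set $S$ of links performs a *probe* by transmitting in the next reserved slot with $Q_t=1$. Every link then observes whether $Q_{t+1}=0$. If $S$ is empty, this has probability $q_0=(1-\lambda_D)\mu$. Otherwise, by (2), it has probability at most $q_0(1-\varepsilon)$, where

$$\varepsilon=1-\Big(1+\beta\frac{P_2}{P_1}\frac{d_D^\alpha}{R^\alpha}\Big)^{-1}>0.$$

A *test* of $S$ consists of $J$ probes. It reports "empty" if the queue empties in more than a fraction $q_0(1-\varepsilon/2)$ of them, and "occupied" otherwise. By Hoeffding's inequality, it errs with probability at most $e^{-J(q_0\varepsilon)^2/2}$. We fix $J$ so that this is at most $1/256$.

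The *probing protocol* has an integer age threshold $a\ge0$ and runs in consecutive rounds. At the start of a round, the links with age greater than $a$ become *pending*, and all links set $\ell=z=1$. They repeat the following step until $z=0$.

1. Each pending link joins a set $S$ independently with probability $2^{-\ell}$. The set $S$ transmits in the next reserved idle slot, and the acknowledged links stop being pending.
2. The whole set $S$ is tested. If the report is "occupied", $\ell$ increases by one. Otherwise $\ell$ becomes $\max(\ell-1,1)$.
3. The pending set is tested. If the report is "occupied", $z$ increases by one. Otherwise $z$ decreases by one.

Only the ACKs in item 1 affect the pending status. All links see the same reports, so they agree on $\ell$ and $z$.

**Proposition 2.** *Let $\lambda_D>0$ and $w<\infty$. Run the probing protocol together with any protocol in the base slots. There are $C,\theta>0$, depending only on $w$ and the network parameters, such that*

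$$V(c)\le Ce^{-\theta(c-a)}\quad(c>a),\qquad H\le\min\big\{1/w,\ a\nu V(a)+Ce^{-\theta a}\big\}.$$

*Proof:* See Appendix F.

## VI. Results and Discussion

Table I collects the laws. Its last column uses parameters from [1]: $\alpha=3$, $\beta=1$, $\sigma^2=-90$ dBm, $d_A=50$ m, $d_D=100$ m, $P_1=100$ mW, $P_2=0.01$ mW, $\lambda_D=0.2$ and $p_1\approx0.263$. These give $B\approx4.39$ and $K\approx5.61$.

**Table I. Best value of $\log(1/V(c))$ for large $c$.**

| Protocol class | Law | Example |
|---|---|---|
| Memoryless, given $p_1\in(0,1)$ | $\dfrac{\log c\log\log c}{\log(1/(1-p_1))}$ | $3.3\log c\log\log c$ |
| No ACKs, any delay slack | $\sqrt{2(1-\rho)Bc\log c}$ | $2.6\sqrt{c\log c}$ |
| ACKs, slack below the threshold | $(1-\rho)Kc/\log c$ | $4.5\,c/\log c$ |
| ACKs, slack above the threshold, $\lambda_D>0$ | $\Theta(c)$ | constant not determined |

In the second and third rows, alarm traffic acts only by removing a fraction $\rho$ of the slots. The optimum there is reached with no excess delay, and it improves with $P_2$. In the last row, the alarm traffic supplies information that the update links cannot otherwise obtain.

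These laws are asymptotic and should not be used as numerical estimates at moderate $c$. The probing protocol establishes what is possible and has not been optimized. For the parameters above and $R=300$ m we have $\varepsilon\approx4\times10^{-6}$, so its tests are very long and its rate $\theta$ is very small. We make no claim of uniformity in $R$.

## VII. Conclusion and Future Work

For a static Poisson field in a disc, we determined the optimal AoI violation law of backlog-aware access under an average delay constraint. Without ACKs, extra delay buys nothing at leading order. With ACKs, a delay slack above $e^{-(\gamma^*+o(1))c/\log c}$ changes the order of the exponent and makes a geometric tail possible. The best geometric rate, the critical case $\gamma=\gamma^*$, and networks with many delay-sensitive links remain open.

## Appendix

A *window* is a set of consecutive slots. For a Poisson variable $X$ with fixed positive mean, both $\Pr(X=n)$ and $\Pr(X\ge n)$ equal $e^{-(1+o(1))n\log n}$.

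Write $\mathbb E^0[\,\cdot\,]=\mathbb E[N\,\cdot\,]/\nu$. Under $\Pr^0$, the variable $N-1$ is Poisson with mean $\nu$. If every link violates the target with probability at most $f(N)$ given $\Phi$, then $V\le\mathbb E^0f(N)$.

*Clusters, used for the converses.* Fix $x^*$ with $|x^*-x_D|=d_A$. For small $r$, let $W_r$ be the set of links with $|x_i-x^*|<r$ and $|y_i-x_D|<r$. Its size is Poisson with mean at least $\kappa r^3$. Put

$$\beta_r=\beta\Big(\frac{d_A}{d_A+2r}\Big)^\alpha,\qquad\chi_r=\Big(1+\beta\frac{P_1}{P_2}\frac{d_A^\alpha}{r^\alpha}\Big)^{-1},$$

and define $b_k^r,B_r,K_r$ by (3) with $\beta_r$ in place of $\beta$. As $r\to0$ we have $\chi_r\to0$, and $B_r\to B$, $K_r\to K$ by geometric domination.

If at least $k$ links of $W_r$ transmit, each succeeds with probability at most $\chi s(1+\beta_r)^{1-k}$. Here $\chi=1$ in an idle slot and $\chi=\chi_r$ in a busy slot. By convexity,

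$$-\log\big(1-\chi s(1+\beta_r)^{1-k}\big)\le\chi b_k^r.\tag{5}$$

Let $I_t$ count the zeros of $Q^0$ in the window $t+1,\dots,t+c$. It is independent of $\Phi$, and $\mathbb EI_t\to(1-\rho)c$ as $t\to\infty$.

*Cells, used for the constructions.* Partition $\mathcal C$ into $G$ cells of diameter at most $r<d_A$, and assign each link to the cell of its transmitter. Define $b_k'$ by (3) with $\beta(d_A/(d_A-r))^\alpha$ in place of $\beta$. Then $b_k'\to b_k$ as $r\to0$. If exactly $k$ links transmit in an idle slot, all from one cell, each fails with probability at most $e^{-b_k'}$.

### A. Proof of Lemma 1

(a) The gap $Q_t-Q_t^0$ falls by at most one per slot and cannot fall when it is zero. Hence it is nonnegative. In a harmed slot, $Q_{t+1}=Q_t+A_t$, while

$$Q_{t+1}^0=(Q_t^0-1)^++A_t\le Q_t-1+A_t.$$

So $\mathbb E[Q_{t+1}-Q^0_{t+1}]\ge\Pr(t\text{ is harmed})$. Averaging over $t$ proves (a).

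(b) Let $f(q)=q(q+1-2\lambda_D)/(2(\mu-\lambda_D))$, which is nonnegative for integers $q\ge0$. Direct calculation shows that its drift under the dynamics of $Q^0$ is $\lambda_DD_{\min}-q$ at every $q\ge0$. Harm can occur only at $Q_t=1$, where it changes the next state from $A_t$ to $1+A_t$. Since $\mathbb E[f(1+A_t)-f(A_t)]=1/(\mu-\lambda_D)$,

$$\mathbb E[f(Q_{t+1})-f(Q_t)]=\lambda_DD_{\min}-\mathbb EQ_t+\frac{\Pr(t\text{ is harmed})}{\mu-\lambda_D}.$$

Sum over $t$, and use $f\ge0$ and $f(Q_1)=0$.

(c) The gap grows only in a harmed slot, after which $Q_{t+1}=1+A_t\le Q^0_{t+1}+1$. Hence $Q_t\le Q_t^0+1$ always, and $Q_t$ has an exponential tail uniformly in $t$ and $\Phi$.

Let the window contain $n$ busy slots, of which $n'$ have $U_t\le\mu$. All but at most $c/w+1$ of these $n'$ slots produce a departure. Fix $\eta'>0$. By the tail bound and Azuma's inequality, the following hold except with probability $Ce^{-\theta c}$:

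- the initial backlog is at most $\eta'c$;
- there are at most $(\lambda_D+\eta')c$ arrivals;
- $n'\ge\mu n-\eta'c$.

Departures cannot exceed the initial backlog plus the arrivals, so $n\le\rho c+(3\eta'c+c/w+1)/\mu$. At most $c/w+1$ further slots are divisible by $w$. Taking $\eta'$ and $1/w_0$ small proves (c). ∎

### B. Proof of Theorem 1

Let $0<p_1\le1$ and fix a small $r<d_A/2$. Put

$$\zeta_r=1-p_1+\frac{p_1}{1+\beta(d_A/2r)^\alpha},\qquad n=\Big\lceil\frac{\log c}{\log(1/\zeta_r)}\Big\rceil.$$

Consider the event that some link $i$ belongs to $W_{c^{-1/\alpha}}$ and that at least $n$ transmitters lie within distance $r$ of $x_D$. For large $c$ the two conditions concern disjoint regions. The event therefore has probability at least $\kappa c^{-3/\alpha}e^{-(1+o(1))n\log n}$.

On this event the $n$ transmitters are within $2r$ of $y_i$. Given the past, link $i$ succeeds with probability at most $\zeta_r^n\le1/c$ in an idle slot, and at most $\chi_{c^{-1/\alpha}}\le C/c$ in a busy slot. So it fails throughout a window of length $c$ with probability bounded away from zero. Hence

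$$\log(1/V(c))\le(1+o(1))n\log n.$$

This gives the order bound, and letting $r\to0$ gives the stated constant. If $p_1=0$, the same argument with $n=0$ gives $O(\log c)$.

Now let $0<p_1<1$ and $p(q)=0$ for $q\ge1$. By Lemma 1(c), for every $n$,

$$V(c)\le Ce^{-\theta c}+{\Pr}^0(N-1>n)+\exp\big(-\tfrac12(1-\rho)c\,sp_1(1-p_1)^n\big).$$

Take $n=\lfloor(1-\eta)\log c/\log(1/(1-p_1))\rfloor$. The last term is at most $e^{-\kappa c^\eta}$, so the middle term dominates. Let $\eta\to0$. ∎

### C. Proof of Theorem 2

*Converse.* Without ACKs, the backlog and all decisions are independent of the variables $U_{i,t}$. Condition on $\Phi$, the backlog and the decisions, with $|W_r|=n$. Let $e^{-L_i}$ be the conditional probability that link $i$ has no success in the window $t+1,\dots,t+c$. By (5) and $Q\ge Q^0$,

$$\sum_{i\in W_r}L_i\le B_r(I_t+\chi_rc).$$

Applying Jensen's inequality over the links and over $I_t$, and letting $t\to\infty$, gives

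$$\nu V(c)\ge\Pr(|W_r|=n)\,n\exp\big(-B_r(1-\rho+\chi_r)c/n\big).$$

Choose $n=\lceil\sqrt{2(1-\rho)Bc/\log c}\,\rceil$. Both $n\log n$ and $(1-\rho)Bc/n$ are then asymptotic to $\frac12\sqrt{2(1-\rho)Bc\log c}$. Let $c\to\infty$ and then $r\to0$. The delay constraint was not used.

*Achievability.* Let $k$ maximize $kb_k$. Split the links of each cell into groups of size at most $k$, using at most $N/k+G$ groups in total. Serve the groups cyclically in the idle slots. This causes no excess delay.

By Lemma 1(c), a window of length $c$ has at least $m=(1-\rho-\eta)c$ idle slots, except with probability $Ce^{-\theta c}$. Each link then makes at least $km/(N+kG)-1$ attempts. The inequality $u/v\ge2\sqrt{uL}-Lv$, with $L=\frac12\log c$, bounds the probability that all of them fail by

$$\exp\Big(b_1-\frac{kb_k'm}{N+kG}\Big)\le\exp\Big(b_1-\sqrt{2kb_k'm\log c}+L(N+kG)\Big).$$

Since $\mathbb E^0e^{LN}=e^{O(\sqrt c)}$, letting $c\to\infty$ and then $r,\eta\to0$ proves the claim.

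For ALOHA, take $p=\sqrt{eL/(sm)}$ and put $p'=-\log(1-p)$. Since $e^{-y}\ge(2-y)/e$, the failure probability is at most

$$\exp\big(-msp\,e^{-(N-1)p'}\big)\le\exp\Big(-\sqrt{2(s/e)m\log c}+(L+o(1))(N-1)\Big).$$

Averaging under $\Pr^0$ again costs a factor $e^{O(\sqrt c)}$. ∎

### D. Proof of Theorem 3

Fix the window $t+1,\dots,t+c$. Let $\mathcal F$ be generated by $\Phi$, all the protocol's randomness, all $A_u$ and $U_u$, and the $U_{i,u}$ with $u\le t$. The variables $U_{i,u}$ in the window remain independent and uniform given $\mathcal F$. We work on the event $|W_r|=n$.

Let $\tilde Q$ start from $Q_{t+1}$ and evolve without interference. It is $\mathcal F$-measurable and satisfies $\tilde Q\ge Q^0$. It agrees with $Q$ throughout the window if no slot there is harmed. Put $\chi(u)=1$ if $\tilde Q_u=0$, and $\chi(u)=\chi_r$ otherwise.

Let $\tilde T_u$ consist of the links of $W_r$ that would transmit in slot $u$ if they had observed $\tilde Q$ and had received no ACK since the window began. A link sees no other link's ACKs, so $\tilde T_u$ is $\mathcal F$-measurable.

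For nonempty $S\subseteq W_r$, put $k_u=|S\cap\tilde T_u|$. Let $F_S$ be the event that

$$U_{i,u}>\chi(u)s(1+\beta_r)^{1-k_u}\quad\text{for all }u\text{ in the window and all }i\in S\cap\tilde T_u.$$

Suppose $F_S$ occurs and no slot of the window is harmed. By induction on $u$, the members of $S$ that transmit in slot $u$ are exactly $S\cap\tilde T_u$, and all of them fail. This holds whatever the other links do, because they can only add interference. Hence every member of $S$ has age greater than $c$ at time $t+c$. Also, by (5),

$$-\log\Pr(F_S\mid\mathcal F)\le\sum_{u:\,k_u\ge1}\chi(u)\,k_ub^r_{k_u}.\tag{6}$$

To choose $S$, give each nonempty subset of $W_r$ the weight

$$\int_0^1q^{|S|}(1-q)^{n-|S|}\frac{dq}q.$$

For any $T\subseteq W_r$ and $1\le k\le|T|$, the sets with $|S\cap T|=k$ have total weight

$$\binom{|T|}k\int_0^1q^{k-1}(1-q)^{|T|-k}\,dq=\frac1k.\tag{7}$$

Taking $T=W_r$ shows that the total weight of all sets is $\sum_{k\le n}1/k\ge\log n$. Taking $T=\tilde T_u$ shows that the weighted mean of $k_ub^r_{k_u}$ is at most $K_r/\log n$, whatever $\tilde T_u$ is. So for some $\mathcal F$-measurable choice of $S$, the right side of (6) is at most $K_r(I_t+\chi_rc)/\log n$.

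By Jensen's inequality,

$$\mathbb E\,\#\{i:\Delta_i(t+c)>c\}+\sum_{u=t+1}^{t+c}\Pr(u\text{ is harmed})\ge\Pr(|W_r|=n)\exp\Big(-\frac{K_r(\mathbb EI_t+\chi_rc)}{\log n}\Big).$$

Take $n=\lceil c/\log^3c\rceil$. Then $\log n\sim\log c$ and $\Pr(|W_r|=n)=e^{-O(c/\log^2c)}$. Averaging over $t$ gives

$$\nu V(c)+cH\ge\exp\Big(-\big(K_r(1-\rho+\chi_r)+o(1)\big)\frac c{\log c}\Big).$$

The right side does not depend on the protocol. Apply Lemma 1(a) and let $r\to0$. ∎

### E. Proof of Proposition 1

Fix a small $\eta>0$. We first construct a *frame* of $m$ base slots, for large $m$. Put

$$n_0=\frac m{\log^{5/2}m},\qquad n_1=\frac m{\log^{7/4}m}.$$

All links start the frame *unserved*, and a link stays silent for the rest of the frame once acknowledged. We show that, for every configuration with $N\le n_1$,

$$\Pr(\text{some link remains unserved})\le e^{-(K-3\eta)m/\log m}.\tag{8}$$

*Step 1: Reducing the population.* In the first $m_0=\lceil m/\log^{1/8}m\rceil$ slots, each unserved link transmits with probability $1/n_1$. While more than $n_0$ links are unserved, a slot produces a success with probability at least $q_1=sn_0/(en_1)$. By Chernoff's bound, more than $n_0$ remain with probability at most

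$$\Pr\big(\mathrm{Bin}(m_0,q_1)\le n_1\big)\le e^{-\kappa m/\log^{7/8}m}.$$

This is negligible in (8).

*Step 2: A random set that suits every remaining population.* For a constant $k_1$, let $\psi(S)=kb_k'$ if $S$ consists of $k$ links in one cell, $1\le k\le k_1$. Let $\psi(S)=0$ otherwise. When $S$ transmits, the probability of no success is at most $e^{-\psi(S)}$. We construct a random set $T$ of links such that

$$\mathbb E\,\psi(S\cap T)\ge\frac{K-\eta}{\log m}\quad\text{for every nonempty }S.\tag{9}$$

With probability $1/\sqrt{\log m}$, include each link independently with probability $1/2$. For any constant $k_0$, this gives (9) when $|S|\le k_0$ and $m$ is large, since its contribution is at least $2^{-k_0}b_1/\sqrt{\log m}$.

With the remaining probability, do the following.

- Draw $\log q$ uniformly from $[-\log m-\log\log m,\ \log\log m]$.
- For each cell $g$, draw $\log v_g$ independently and uniformly from $[-Y,0]$, where $Y$ is a constant.
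- Include each link of cell $g$ independently with probability $1-e^{-qv_g}$.

Let $|S|>k_0$, and let $S$ have $N_g$ links in cell $g$. Put $\Lambda=\sum_gN_gv_g$, so that $e^{-Y}\le\Lambda\le m$. Let $g$ now denote the cell maximizing $N_gv_g$, and put $\omega=N_gv_g/\Lambda$. Then $N_g\ge\Lambda/G\ge e^{-Y}k_0/G$, which exceeds $k_1$ for large $k_0$.

Given $q$ and the weights, the probability that $S\cap T$ consists of exactly $k\le k_1$ links, all in cell $g$, is

$$\binom{N_g}k(e^{qv_g}-1)^ke^{-q\Lambda}\ge\Big(1-\frac k{N_g}\Big)^k\omega^k\,\frac{(q\Lambda)^ke^{-q\Lambda}}{k!}.$$

The range of $q\Lambda$ contains $[1/\log m,\ e^{-Y}\log m]$, and $\int_0^\infty x^{k-1}e^{-x}dx/k!=1/k$. Averaging over $q$ therefore gives, uniformly in $S$,

$$\mathbb E\,\psi(S\cap T)\ge\frac{1-o(1)}{\log m}\sum_{k\le k_1}b_k'\,\mathbb E\Big[\Big(1-\frac k{N_g}\Big)^k\omega^k\Big].\tag{10}$$

For two given cells that meet $S$, the values of $\log(N_gv_g)$ lie within $\sqrt Y$ of each other with probability at most $2/\sqrt Y$. Hence $\omega\ge1/(1+Ge^{-\sqrt Y})$ with probability at least $1-G^2/\sqrt Y$.

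Choose the constants in this order: $k_1$ large, then $r$ small (which fixes $G$), then $Y$ large, then $k_0$ large. The sum in (10) then exceeds $K-\eta/2$, which proves (9).

*Step 3: Fixing a schedule.* Let $m'=m-m_0$. A *history* is a sequence of nonempty sets $S_1\supseteq\dots\supseteq S_{m'+1}$ with $|S_1|\le n_0$. It is specified by at most $n_0$ links and their exit times. So there are at most $e^{3n_0\log m}=e^{o(m/\log m)}$ histories.

Draw $T^{(1)},\dots,T^{(m')}$ independently as in Step 2. Since $0\le\psi\le k_1b_1$, Chernoff's bound and (9) show that a given history satisfies

$$\sum_{u\le m'}\psi(S_u\cap T^{(u)})\ge(K-2\eta)\frac m{\log m}\tag{11}$$

except with probability $e^{-\kappa m/\log m}$. Some choice of the sets therefore satisfies (11) for all histories. Fix such a choice, which needs to depend only on the cell of each link. In the $u$-th remaining slot, the unserved links of $T^{(u)}$ transmit.

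A history changes in at most $n_0$ slots and requires that nobody succeed in the others. The unserved set thus follows a given history with probability at most

$$\exp\big(-(K-2\eta)m/\log m+n_0k_1b_1\big).$$

Summing over histories and adding the error of Step 1 proves (8).

*Step 4: From frames to windows.* Fix a large integer $j$. Run consecutive frames of $m=\lfloor(1-\rho-\eta)a/j\rfloor$ base slots, ignoring all outcomes in reserved slots. If $N>n_1$, the links may stay silent in the base slots.

By Lemma 1(c), a window of length $a$ contains $j-1$ whole frames, except with probability $Ce^{-\theta a}$. Whether a slot is a base slot is known before its coins and fading are drawn. Hence (8) holds for each frame conditionally on the past. Applying it to the first $j-1$ frames that start in or after the window gives

$$V(a)\le Ce^{-\theta a}+{\Pr}^0(N>n_1)+e^{-(j-1)(K-3\eta)m/\log m}.$$

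The middle term is at most $e^{-\kappa a/\log^{3/4}a}$. Taking $\eta$ small and $j$ large proves the proposition. ∎

### F. Proof of Proposition 2

In Steps 1–3, all bounds are conditional on $\Phi$ and on the past at the start of the round. A round is *complete* if no link is pending when it ends.

*Step 1: Serving the pending links.* Let $n$ be the number of pending links. Put $h=1+96/s$ and

$$\Psi=hn+|\ell-\log_2\max(n,1)|.$$

Consider a step that starts with $n\ge1$ and changes the level from $\ell$ to $\ell'$. Removing $k$ links changes the logarithm by at most $k$. The increase of $\Psi$ is therefore at most

$$\xi=|\ell'-\log_2n|-|\ell-\log_2n|-(h-1)\mathbf 1\{\text{some link is removed}\},$$

and $\xi\in[-h,1]$. Put $x=n2^{-\ell}$. There are three cases.

- If $x\ge4$, then $S$ is nonempty with probability at least $1-e^{-4}$. So $\ell$ moves up toward $\log_2n$ with probability at least $3/4$.
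- If $x\le1/8$, then $\ell\ge3$ and $S$ is empty with probability at least $7/8$. So $\ell$ moves down toward $\log_2n$ with probability at least $3/4$.
- Otherwise $\Pr(|S|=1)\ge x4^{-x}\ge1/64$, because $2^{-\ell}\le1/2$. So a link is removed with probability at least $s/64$.

In each case $\mathbb E\xi\le-1/2$. With $\theta_1=2/(h+1)^2$, Hoeffding's lemma gives $\mathbb Ee^{\theta_1\xi}\le e^{-\theta_1/4}$.

Let $\tau$ count the steps until no link is pending or the round ends. Up to $\tau$, the process $e^{\theta_1(\Psi+k/4)}$, indexed by the step number $k$, is a supermartingale. If $n\ge1$ initially, then $\Psi$ starts at no more than $(h+1)N$. Otherwise $\tau=0$. Since $\Psi\ge0$,

$$\mathbb Ee^{\theta_1\tau/4}\le e^N.$$

*Step 2: Ending the round.* Let $\tau'$ count the steps of the round after $\tau$. In these steps the pending set is empty, so $4^z$ is multiplied on average by at most $1/4+4/256<1/2$. Thus $\mathbb E2^{\tau'}\le4^z$ given the past at step $\tau$, at which time $z\le\tau+1$.

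Put $\theta_2=\theta_1/12<\log2$. Jensen's inequality bounds the conditional mean of $e^{\theta_2\tau'}$ by $e^{2\theta_2(\tau+1)}$. So the number $L=\tau+\tau'$ of steps in the round satisfies

$$\mathbb Ee^{\theta_2L}\le e^{2\theta_2}\,\mathbb Ee^{3\theta_2\tau}\le e^{N+1}.$$

In an incomplete round of $k$ steps, more than half of the tests in item 3 were wrong. This has probability at most $2^k256^{-k/2}=8^{-k}$. Therefore

$$\mathbb E\big[e^{\theta_2L};\ \text{incomplete}\big]\le\sum_{k\ge1}4^{-k}=\frac13.$$

Let $X_j$ count the steps from the start of round $j$ to the end of the first complete round after round $j$. Summing over the number of incomplete rounds in between gives

$$\mathbb Ee^{\theta_2X_j}\le e^{N+1}\sum_{i\ge0}3^{-i}e^{N+1}=\tfrac32e^{2N+2}.$$

*Step 3: From steps to slots.* A step consists of $2J+1$ waits for a reserved slot with a prescribed backlog, 0 or 1. Each wait starts from a backlog of at most 2, and the queue is undisturbed during it.

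The undisturbed queue has bounded increments and constant negative drift away from zero, so its times to reach or return to zero have exponential tails. From each visit to zero, it is in the prescribed state at the following reserved slot with probability at least $\lambda_D(1-\lambda_D)^w>0$. Each wait thus has an exponential tail.

Hence there are $\theta_3>0$ and $C_3\ge2$ such that the duration of a step has exponential moment at most $C_3$ at $\theta_3$, given the past. Let $Z_j$ be the duration in slots of the $X_j$ steps. For every integer $k\ge0$,

$$\Pr(Z_j>y\mid\Phi)\le\tfrac32e^{2N+2-\theta_2k}+C_3^ke^{-\theta_3y}.$$

Choose $k=\lfloor\theta_3y/(2\log C_3)\rfloor$ and sum the tail. This yields

$$\mathbb E\big[Z_j\mathbf 1\{Z_j>y\}\mid\Phi\big]\le Ce^{2N-\theta y},\tag{12}$$

uniformly in $j$, in $a$ and in the base protocol.

*Step 4: Counting violations.* Suppose $t>c>a$ and $\Delta_i(t)>c$. Then link $i$ has age greater than $a$ throughout $[t-(c-a),t]$. Let round $j$ contain slot $t-(c-a)$. Link $i$ is pending in every later round that starts by time $t$, and it has no success up to $t$. So no later round is completed by time $t$, and $Z_j>c-a$.

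Round $j$ contains at most $Z_j$ slots, and at most $t_0$ rounds start by time $t_0$. The number of slots up to $t_0$ in which some link violates the target is therefore at most

$$c+\sum_{j\le t_0}Z_j\mathbf 1\{Z_j>c-a\}.$$

Divide by $t_0$, and apply (12) and $\mathbb E^0e^{2N}<\infty$. This gives $V(c)\le Ce^{-\theta(c-a)}$.

*Step 5: Counting harmed slots.* Only reserved slots can be harmed, so $H\le1/w$. Moreover, a harmed slot $t$ lies in a round that began with a pending link. If that round lasts at most $a$ slots, some link had age greater than $a$ at one of the times $t-a,\dots,t-1$. Such slots have average probability at most $a\nu V(a)$. Slots in longer rounds have average probability at most $Ce^{-\theta a}$, by (12) and the counting in Step 4. ∎

### G. Proof of Theorems 4 and 5

*Theorem 4(a).* If $\gamma>\gamma^*$, the term $c\lambda_D\delta_c$ is negligible against the right side of (4). Hence $V^*(c,\delta_c)\ge e^{-(\gamma^*+o(1))c/\log c}$. Proposition 1 with $w=\infty$ and $a=c$ matches this bound with no excess delay. The same argument covers $\lambda_D=0$.

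*Theorem 4(b).* Choose $\gamma'<\gamma^*$ and $u\in(0,1)$ with $u\gamma'>\gamma$, and put $a=\lceil uc\rceil$. Fix a finite $w$ for which Proposition 1 holds with $\gamma'$. Run that protocol together with the probing protocol with threshold $a$. By Proposition 2,

$$H\le a\nu e^{-\gamma'a/\log a}+Ce^{-\theta a}=o(\delta_c).$$

By Lemma 1(b), the delay constraint holds for large $c$. Proposition 2 also gives $V(c)\le Ce^{-\theta(1-u)c}$. Conversely, every slot succeeds with conditional probability at most $s<1$, so every protocol has $V(c)\ge(1-s)^c$.

*Theorem 5.* Theorem 2 excludes a geometric tail without ACKs. Theorem 3 excludes it when $\lambda_D=0$ or $\delta=0$.

In the remaining case, run the probing protocol alone, with $a=0$ and an integer $w\ge1/(\lambda_D(\mu-\lambda_D)\delta)$. Since $H\le1/w$, Lemma 1(b) gives $D_{\rm avg}\le D_{\min}+\delta$. Proposition 2 gives $V(c)\le Ce^{-\theta c}$ for all $c\ge1$. This protocol uses only the network parameters, the slot index, private coins, each link's own ACKs and $\min(Q_t,2)$. ∎

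## References

[1] H. Farag, Č. Stefanović, and M. Gidlund, "Distributed backlog-aware D2D communication for heterogeneous IIoT applications," arXiv:2207.07703, 2022.

[2] Z. Chen, N. Pappas, M. Kountouris, and V. Angelakis, "Throughput with delay constraints in a shared access network with priorities," *IEEE Trans. Wireless Commun.*, 2018.

[3] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "Age of information and throughput in a shared access network with heterogeneous traffic," arXiv:1806.08776, 2018.

[4] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," *IEEE Trans. Inf. Theory*, vol. 67, no. 3, 2021.

[5] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647, 2019.

[6] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

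[7] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," arXiv:1002.0855, 2010.

[8] M. Haenggi, "The local delay in Poisson networks," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[9] P. R. Jelenković and J. Tan, "Is ALOHA causing power law delays?" in *Proc. Int. Teletraffic Congress*, 2007.

[10] P. D. Mankar, M. A. Abd-Elmagid, and H. S. Dhillon, "Spatial distribution of the mean peak age of information in wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, no. 7, 2021.

[11] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Spatiotemporal analysis for age of information in random access networks under last-come first-serve with replacement protocol," *IEEE Trans. Wireless Commun.*, vol. 21, no. 4, 2022.

[12] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, vol. 45, 1992.

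[13] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, "A lower bound for radio broadcast," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[14] C. Newport, "Radio network lower bounds made easy," in *Proc. DISC*, 2014.

[15] J. Komlós and A. G. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.

[16] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk, "Contention resolution, with and without a global clock," arXiv:2602.12070, 2026.

[17] B. Hajek and T. van Loon, "Decentralized dynamic control of a multiaccess broadcast channel," *IEEE Trans. Autom. Control*, vol. 27, no. 3, 1982.

[18] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

[19] K. Eswaran, M. Gastpar, and K. Ramchandran, "Bits through ARQs: Spectrum sharing with a primary packet system," in *Proc. IEEE ISIT*, 2007.
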